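# Kidney Exchange with Long Chains: Pricing in Time Governed by the Gap Between the Chain and Cycle Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-price algorithms for kidney exchange repeatedly ask for a cycle of at most $K$ nodes, or a chain of at most $L$ nodes, with positive reduced cost. Glorie, van de Klundert, and Wagelmans proposed a polynomial method for reduced costs that are sums of arc weights. Their argument holds for $L\le K+2$, but the general problem was later proved NP-complete, and the best known worst-case bounds are exponential in $L$. We show that, for such reduced costs, the complexity is governed by the gap $d=L-K$. For a pool of $n$ nodes and $m$ arcs we give an exact deterministic algorithm with running time $2^{d+o(d)}n^{O(1)}$ when $L\le 2K$, and $2^{3d/2+o(d)}n^{O(1)}$ for all caps. Pricing is therefore polynomial whenever $L\le K+O(\log n)$. It takes $O(Knm)$ time when $L\le K+(\frac12-\varepsilon)\log_2 n$ for a fixed $\varepsilon>0$. Unless FPT = W[1], the logarithmic range cannot be widened by any unbounded, nondecreasing, efficiently computable factor. This holds for every efficiently computable cycle cap up to $n/2$.

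*Keywords:* kidney exchange; branch-and-price; pricing problem; fixed-parameter tractability; representative sets

## 1. Introduction

In a barter exchange, participants pay for goods with other goods. Kidney exchange is the best-known example. A patient with a willing but incompatible donor receives a kidney from someone else's donor, and the patient's own donor gives in turn. Transplants are arranged in cycles of such pairs, or in chains started by an unspecified donor, who has no intended recipient. The operations in a cycle take place at the same time, which limits cycles to some length $K$. Chains can be carried out in stages and usually have a larger cap $L$.

Following Abraham et al. (2007), large exchanges are often cleared by branch-and-price, with one variable for each cycle and chain. The central step is the pricing problem: find a variable with positive reduced cost, or certify that there is none. Glorie et al. (2014) showed that reduced costs are sums of arc weights for a broad class of allocation criteria, and that branching on arcs preserves this property. Their Theorem 2 and Corollary 1 state that a Bellman–Ford recursion then solves the pricing problem in time $O(\max\{K,L\}nm)$, where $n$ and $m$ are the numbers of nodes and arcs.

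That statement is correct for cycles, but not for chains in general. The recursion may return a walk that contains a loop, and a loop longer than $K$ is not a feasible cycle. Plaut et al. (2016a) proposed a repair that works when the two caps agree. Plaut et al. (2016b) then proved that the joint pricing problem is NP-complete, by a reduction in which $L$ is many times larger than $K$. Arslan et al. (2024) study conditions under which the pricing problems are polynomial. If every loop in a chain-length walk has length at most $K$, which here means $L\le K+2$, the original argument goes through, and we make no claim to that case. It covers the caps used in the experiments of Glorie et al. (2014).

For longer chains, solvers use position-indexed variables (Dickerson et al. 2016), color coding and route relaxations (Pansart et al. 2022), decision diagrams (Riascos-Álvarez et al. 2024), or labeling algorithms (Petris et al. 2024). The best worst-case bound for exact pricing that we know of comes from the weighted path algorithm of Nederlof (2025), which takes time $2^{L+O(\sqrt L\log^2L)}(n+m)\log n$. This is polynomial only for $L=O(\log n)$, however close $K$ is to $L$. Parameterized algorithms for the clearing problem itself (Maiti and Dey 2022, Tian and Xiao 2026) use other parameters, such as the number of transplants. Jacob et al. (2023) study long paths relative to the girth of a digraph. In our setting short cycles may be plentiful, and only their signs can be controlled.

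This paper makes the following contributions. Throughout, reduced costs are sums of arc weights, and logarithms are to base 2.

1. We prove that pricing is fixed-parameter tractable in the gap $d=L-K$. The exponential factor is $2^{d+o(d)}$ for $L\le2K$ and never more than $2^{3d/2+o(d)}$. The leading term of the exponent is below Nederlof's whenever $L<3K$, and equal to it otherwise (Theorem 1).
2. We extend the polynomial range from $L\le K+2$ to $L\le K+O(\log n)$. For gaps up to $(\frac12-\varepsilon)\log n$ the running time is $O(Knm)$, which is within the bound stated by Glorie et al. (Corollary 1).
3. We prove that, unless FPT = W[1], neither the logarithmic range nor the exponential dependence on $d$ can be improved by more than a constant factor in the gap or the exponent. This holds for every efficiently computable cycle cap up to $n/2$, under the computability conventions of Theorem 2.

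Section 2 defines the problem. Section 3 develops the algorithm, and Section 4 proves the lower bounds. Section 5 concludes.

## 2. A Kidney Exchange Model

### 2.1. Problem Definition

We use the model of Glorie et al. (2014).

**Definition 1.** A *kidney exchange graph* is a directed graph $D=(N,A)$ whose nodes are partitioned into unspecified donors $N_U$ and patient–donor pairs $N_S$. No arc enters $N_U$. A *cycle* is a simple directed cycle, and a *chain* is a simple directed path that starts in $N_U$. The *length* of either is its number of nodes. The set $C(K,L)$ consists of the cycles of length at most $K$ and the chains of length at most $L$.

We write $n=|N|$ and $m=|A|$, and we assume $K\ge2$. In running times we assume that $K,L\le n$ and that isolated nodes have been removed, so $n\le2m$. To avoid degenerate expressions, we define the *gap* as
$$d=\max\{L-K,\,2\}.$$

### 2.2. The Cycle Formulation and Its Pricing Problem

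For the objective of maximizing the number of transplants, the cycle formulation is
$$\max\sum_{c\in C(K,L)}|c|\,x_c\quad\text{s.t.}\quad\sum_{c\ni v}x_c\le1\ \ \forall v\in N,\qquad x_c\in\{0,1\}.\tag{1}$$
Given dual values $\delta_v\ge0$, the reduced cost of $c$ is
$$r_c=\sum_{v\in c}(1-\delta_v).\tag{2}$$
Charge each term to the arc that enters $v$, and charge the term of an unspecified donor to each of its outgoing arcs. This gives the form
$$r_c=\sum_{a\in c}\pi_a .\tag{3}$$
Glorie et al. (2014, Lemma 1) obtain the same form for their hierarchical criteria and arc-branching constraints. We therefore allow arbitrary real weights $\pi_a$, and we count an addition or comparison as one operation. The *weight* of a walk is the sum of its arc weights. A chain without arcs has weight zero. If such chains are admitted as columns, their true reduced costs can be inspected separately.

**Definition 2.** Given $D$, $\pi$, $K$, and $L$, the *pricing problem* is to find $c\in C(K,L)$ with $r_c>0$, or to report that none exists.

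A pricing algorithm may stop as soon as it finds a positive cycle. It needs to examine chains only when every cycle of length at most $K$ has nonpositive weight. Our algorithm exploits this.

## 3. Solution Approach

We first identify the repetitions that a walk has to avoid. We then give a dynamic program that excludes such repetitions, and apply it to two networks built from $D$.

### 3.1. Admissible Walks

**Definition 3.** A walk $\langle v_0,\dots,v_h\rangle$ with $v_0\in N_U$ is *admissible* if $v_i\ne v_j$ whenever $j-i>K$.

**Lemma 1.** *Suppose that no cycle of length at most $K$ has positive weight. Then any admissible walk can be shortened, in linear time, to a chain of at least the same weight.*

*Proof.* Let $j$ be the first position that repeats an earlier node $v_i$. Then $v_i,\dots,v_{j-1}$ form a cycle of length $j-i\le K$. Deleting $v_{i+1},\dots,v_j$ therefore does not decrease the weight. The remaining positions only move closer together, so the walk stays admissible. Repeating this during one scan of the walk produces a chain. □

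Put $M=K+1$. Because $v_0$ has no incoming arcs, every walk from $N_U$ with at most $M$ arcs is admissible. A walk from $N_U$ with $h=M+e$ arcs is admissible exactly when
$$v_i\ne v_{M+t}\qquad\text{for all }1\le i\le t\le e.\tag{4}$$
For $h\le L-1$ we have $e\le d-2$.

Condition (4) cannot be dropped, even for $L=K+3$. Take a cycle of length $K+1$ whose closing arc has weight $2$ and whose other arcs have weight $0$. Join an unspecified donor to its first node by an arc of weight $-1$. The walk that enters the cycle and goes around once has $K+3$ nodes and weight $1$. Yet no element of $C(K,L)$ has positive weight.

### 3.2. Store–Test Networks

**Definition 4.** A *store–test network* $H$ is a directed graph with layers $V_0,\dots,V_J$ and real arc weights. Every arc goes from some $V_{t-1}$ to $V_t$, and these arcs form *step* $t$. Each step is a *move*, a *store*, or a *test* step. Each arc of a store or test step has a label in $N$, which a path using that arc is said to store or test.

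A path starting in $V_0$ is *clean* if it never tests a label that it stored earlier. It is *full* if it ends in $V_J$. It is *proper* if it is clean and full and stores no label twice.

The *width* of $H$ is the maximum, over $0\le t\le J$, of the number of store steps up to step $t$ plus the number of test steps after step $t$. We write $|H|$ for the number of nodes and arcs.

The width can be as small as half the total number of stores and tests. We will show that it determines the running time. The method follows Nederlof (2025): hash the labels, split them into blocks, and update a representative family one block at a time. We separate storing from testing, and we keep explicit paths in place of his inversion step. The proof below is complete except for the following standard fact.

**Fact 1** (Alon et al. 1995; see also Naor et al. 1995). *For every $k$, one can construct in time $k^{O(1)}n\log n$ a family of $k^{O(1)}\log n$ maps $N\to\{1,\dots,k^2\}$ such that every set of at most $k$ nodes is mapped injectively by one of them.*

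We also need separating families, as used by Naor et al. (1995) and Fomin et al. (2016). A set $F$ *separates* a pair $(S,R)$ if $S\subseteq F$ and $F\cap R=\varnothing$.

**Lemma 2.** *For integers $u\ge1$ and $g\ge0$, one can construct in time $(2u+1)^{O(g+1)}$ a family $\mathcal F_g$ of at most $2^g(g\ln(2u+1)+1)$ subsets of $\{1,\dots,u\}$ with the following property. Every pair of disjoint sets $S,R\subseteq\{1,\dots,u\}$ with $|S|+|R|\le g$ is separated by a member of $\mathcal F_g$.*

*Proof.* There are at most $(2u+1)^g$ such pairs. A uniformly random set separates each of them with probability at least $2^{-g}$. By the method of conditional expectations, we can find a set that separates at least a $2^{-g}$ fraction of the pairs not yet separated. After $\lfloor 2^g g\ln(2u+1)\rfloor+1$ such choices, no pair remains. □

**Lemma 3.** *Let $H$ have width at most $\mu$, where $\mu\ge2$. In time*
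$$2^{\mu+O(\sqrt{\mu\log\mu})}(|H|+n)\log n$$
*one can either find a clean full path that is at least as heavy as every proper path, or report that no proper path exists.*

*Proof.* The algorithm will only output clean full paths. Suppose that a proper path exists, and fix a heaviest one, $P^*$. There are at most $\mu$ store steps and at most $\mu$ test steps, so $P^*$ carries at most $2\mu$ labels.

*Hashing and splitting.* Set
$$u=4\mu^2,\qquad s=\bigl\lceil\sqrt{\mu/\log\mu}\,\bigr\rceil,\qquad b=\lceil2\mu/s\rceil.$$
We make one run for each map of Fact 1 with $k=2\mu$, and for each partition of $\{1,\dots,u\}$ into $s$ possibly empty intervals $U_1,\dots,U_s$. There are at most $(u+1)^s$ such partitions.

Within a run, labels are replaced by their images. A path that is clean for the new labels is clean for the old ones. In some run the map is injective on the labels of $P^*$, and each $U_i$ contains at most $b$ of their images. Call this run *good*. In a good run, $P^*$ is still proper.

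*The table.* Construct $\mathcal F_0,\dots,\mathcal F_{2b}$ by Lemma 2. A *key* is a sequence $\kappa=(p_i,q_i,F_i)_{i=1}^s$ with
$$0\le p_i,q_i\le b,\qquad\sum_i(p_i+q_i)\le\mu,\qquad F_i\in\mathcal F_{p_i+q_i}.$$
Two keys are *neighbors* if they differ for at most one index $i$. Let $S(Q)$ be the set of labels stored by a path $Q$. We say that $Q$ *fits* $\kappa$ if, for every $i$,
$$|S(Q)\cap U_i|\le p_i\qquad\text{and}\qquad S(Q)\cap U_i\subseteq F_i.$$

For each node $x$ of $H$ and each key $\kappa$, the entry $(x,\kappa)$ is either empty or holds a clean path that ends at $x$ and fits $\kappa$. For $x\in V_0$, every entry holds the one-node path.

Process the steps in order. For each arc $(x,y)$ of the current step and each nonempty entry $(x,\kappa)$, extend the path in that entry by the arc. If the extension is clean, offer it to every entry $(y,\kappa')$ such that $\kappa'$ is a neighbor of $\kappa$ and the extension fits $\kappa'$. Each entry keeps its heaviest offer. The output is the heaviest path held at a node of $V_J$ in any run.

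*Correctness.* Consider a good run, and write $P^*=\langle x_0,\dots,x_J\rangle$. Let $S_t$ be the set of labels that $P^*$ stores up to step $t$, and let $R_t$ be the set that it tests after step $t$. We claim that for each $t$ there is a key $\kappa$ satisfying
$$p_i=|S_t\cap U_i|,\qquad q_i=|R_t\cap U_i|,\qquad F_i\cap R_t\cap U_i=\varnothing\qquad(1\le i\le s),\tag{5}$$
whose entry $(x_t,\kappa)$ is at least as heavy as $\langle x_0,\dots,x_t\rangle$. The numbers prescribed by (5) are allowed in a key. Each is at most $b$ because the run is good, and their sum is at most the width.

For $t=0$, choose $F_i\in\mathcal F_{q_i}$ to separate $(\varnothing,R_0\cap U_i)$.

Now assume the claim for $t-1$, with key $\kappa$ and path $Q$ in the entry. Since $Q$ fits $\kappa$, condition (5) gives $S(Q)\cap R_{t-1}=\varnothing$. Let $Q'$ be $Q$ extended by $(x_{t-1},x_t)$. It is at least as heavy as $\langle x_0,\dots,x_t\rangle$. If step $t$ is a move, then $Q'$ is offered to $(x_t,\kappa)$, and the claim follows.

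Otherwise the arc has a label $v$, lying in some $U_i$. Put $p_i'=|S_t\cap U_i|$ and $q_i'=|R_t\cap U_i|$.

- If $v$ is tested, then $v\in R_{t-1}$. Hence $v\notin S(Q)$, and $Q'$ is clean. Also $S(Q')=S(Q)$ and $p_i'=p_i$.
- If $v$ is stored, then $Q'$ is clean. Because $P^*$ is proper, $v\notin R_t$ and $p_i'=p_i+1$.

In both cases $S(Q')\cap U_i$ has at most $p_i'$ elements and is disjoint from $R_t\cap U_i$. Some $F_i'\in\mathcal F_{p_i'+q_i'}$ separates these two sets. Replace the $i$th component of $\kappa$ by $(p_i',q_i',F_i')$. The result is a neighbor of $\kappa$ that satisfies (5) for $t$, and $Q'$ fits it. So $Q'$ is offered to the required entry. This proves the claim, and the case $t=J$ proves correctness.

*Running time.* Let $\gamma=2b\ln(2u+1)+1$. There are at most $((b+1)^2\gamma)^s2^\mu$ keys, and each has at most $s(b+1)^2\gamma4^b$ neighbors. An entry is represented by its weight, its set of stored labels, and a pointer to the preceding entry. An offer thus takes $\mu^{O(1)}$ time. Both $s\log\mu$ and $b$ are $O(\sqrt{\mu\log\mu})$, so all runs together meet the stated bound. The families of Lemma 2 are built once, in time $2^{O(b\log\mu)}=O(2^\mu)$. □

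### 3.3. Two Networks for Chains

Fix $h=M+e\le L-1$ with $e\ge1$. We construct two networks whose full paths correspond to the walks $\langle v_0,\dots,v_h\rangle$ from $N_U$. Both store $v_1,\dots,v_e$ and test $v_{M+1},\dots,v_{M+e}$, but in different orders. In a store or test step, each node of a layer is joined only to its own copy in the next layer, by an arc of weight zero.

*The straight network.* The first layer is $N_U$, and the later layers are copies of $N$. For $j=1,\dots,h$, include the following steps in order:

1. Move along an arc $a$ of $D$, with weight $\pi_a$.
2. If $j>M$, test the current node.
3. If $j\le e$, store the current node.

In this network all stores may come before all tests, giving width $2e$. However, (4) only requires $v_t$ to be stored before $v_{M+t}$ is tested. We can therefore advance along two parts of the walk together, as in the pebbling method of Fortune et al. (1980). Each new store is then offset by a completed test.

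*The folded network.* Its nodes are triples $(x,y,z)\in N^3$. The first layer consists of the triples with $x\in N_U$ and $y=z$. A move advances either $x$ or $y$ along an arc $a$ of $D$, with weight $\pi_a$. The coordinate $z$ never changes. For rounds $t=1,\dots,\max\{M,e\}$, include the following steps in order:

1. If $t\le M$, move $x$. If in addition $t\le e$, store $x$.
2. If $t\le e$, move $y$ and test $y$. If in addition $M+t\le e$, store $y$.

In the last layer, keep only the triples with $x=z$. Thus $x$ traverses $v_0,\dots,v_M$, the coordinate $y$ traverses $v_M,\dots,v_h$, and $z=v_M$ ensures that the two parts join.

**Lemma 4.** *In both networks, full paths correspond bijectively to the walks with $h$ arcs from $N_U$, and the correspondence preserves weight. Every clean full path gives an admissible walk, and every chain with $h$ arcs gives a proper path. The straight network has size $O(Lm)$ and width at most $\min\{2d,L\}$. The folded network has size $O(Ln^2m)$ and width at most $\max\{d,2d-K\}$.*

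*Proof.* The correspondence and the sizes follow from the constructions.

Let $1\le i\le t\le e$. In the straight network, $v_i$ is stored before $v_{M+t}$ is tested because $i<M+t$. In the folded network, $v_{M+t}$ is tested in round $t$. If $i\le M$, then $v_i$ is stored in round $i\le t$, before that round's test. If $i>M$, it is stored in round $i-M<t$. In both networks, therefore, a clean full path satisfies (4).

In a chain, different positions hold different nodes. Each position is stored at most once, and a position that is both tested and stored is tested first. Hence chains give proper paths.

The straight network has $e$ stores and $e$ tests, so its width is at most $2e$. Each position contributes at most one to the width at any layer, since its test precedes its store. So the width is also at most $h$.

In the folded network, consider a layer at which $\tau$ tests have been completed. Every store of $x$ is followed by a test in the same round, so $x$ has been stored at most $\tau+1$ times. The coordinate $y$ is stored $\max\{e-M,0\}$ times in all, and $e-\tau$ tests remain. The width is therefore at most
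$$e+1+\max\{e-M,0\}\le d+\max\{d-K,0\}.\qquad\square$$

### 3.4. Pricing

Table 1 gives the complete algorithm. Step 0 is the cycle pricing procedure of Glorie et al. (2014).

**Table 1. Pricing Algorithm**

| Step | Action |
|---|---|
| 0 | For each $v\in N_S$, use Bellman–Ford to find a heaviest closed walk through $v$ with at most $K$ arcs. If one is positive, split it into cycles, return a positive one, and stop. |
| 1 | Use Bellman–Ford to find a heaviest walk from $N_U$ with at most $\min\{L-1,K+1\}$ arcs. |
| 2 | For $h=K+2,\dots,L-1$, apply Lemma 3 to the straight or the folded network, whichever has the smaller time bound. |
| 3 | Take the heaviest walk found in Steps 1 and 2, shorten it by Lemma 1, and return the resulting chain. |

**Theorem 1.** *For arbitrary real arc weights, the algorithm of Table 1 returns a positive cycle of length at most $K$ if one exists. Otherwise it returns a chain of maximum weight among those of length at most $L$, provided $N_U\ne\varnothing$. In particular, it solves the pricing problem. It is deterministic and runs in time*
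$$O(Knm)+2^{O(\sqrt{d\log d})}\cdot\min\Bigl\{2^{\min\{2d,\,L\}},\ n^2\,2^{\max\{d,\,2d-K\}}\Bigr\}\cdot Lm\log n.\tag{6}$$

*Proof.* A closed walk with at most $K$ arcs splits into cycles of length at most $K$. If the walk is positive, so is one of these cycles. Step 0 is therefore correct, and it takes $O(Knm)$ time.

If Step 0 does not stop, Lemma 1 applies. The walk found in Step 1 is admissible and is at least as heavy as every feasible chain with at most $K+1$ arcs. For each larger $h$ for which a chain with $h$ arcs exists, Lemmas 3 and 4 give an admissible walk with $h$ arcs that is at least as heavy as every such chain. So the walk selected in Step 3 is admissible, has at most $L$ nodes, and is at least as heavy as every feasible chain. Lemma 1 turns it into a feasible chain without loss of weight, and this chain must be optimal.

Steps 1 and 3 take $O(Km+n)$ time. Step 2 makes fewer than $d$ calls to Lemma 3, each with $\mu\le2d$. Substituting the sizes and widths from Lemma 4 gives (6). □

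Step 0 can also be implemented with the algorithm of Karczmarz and Sankowski (2021, Theorem 2), which finds a negative cycle with the fewest arcs in $O(nm\log^2n)$ time. Applied to $-\pi$, it replaces the first term of (6) by $O(nm\min\{K,\log^2n\})$.

**Corollary 1.** *For reduced costs of the form (3), the following statements hold.*

*(i) For fixed $0<\varepsilon<\frac12$ and $L\le K+(\frac12-\varepsilon)\log n$, pricing takes $O(Knm)$ time.*

*(ii) For $L\le K+O(\log n)$, pricing takes polynomial time, and the linear relaxation of (1) can be solved in polynomial time.*

*(iii) For $L\ge K+2$, pricing takes time $2^{\mu+O(\sqrt{d\log d})}n^{O(1)}$, where*
$$\mu=\begin{cases}L-K&\text{if }L\le2K,\\ 2L-3K&\text{if }2K\le L\le3K,\\ L&\text{if }L\ge3K.\end{cases}$$
*In every case $\mu\le\frac32(L-K)$.*

*Proof.* In (i), the second term of (6) is at most $n^{1-2\varepsilon+o(1)}(K+\log n)\,m\log n=O(Knm)$.

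In (ii), the bound (6) is polynomial. Every number computed is a sum of at most $n$ arc weights, so the algorithm is also polynomial in the bit model for rational weights. Pricing is the separation problem for the dual of the relaxation. The ellipsoid method therefore solves the relaxation in polynomial time (Grötschel et al. 1988).

For (iii), take $\mu=\min\{L,\max\{d,2d-K\}\}$ in (6). If $d\le K$, then $\mu=d$. Otherwise $\mu$ is at most the average of $K+d$ and $2d-K$, which is $3d/2$. □

## 4. Limits on the Gap

We now show that the range in Corollary 1(ii) is optimal. Our assumption is FPT $\ne$ W[1]. We avoid the Exponential Time Hypothesis because recent manuscripts report that it is false; see the accounts in Molter (2026) and Ajaykrishnan et al. (2026).

The latter authors rule out subexponential algorithms for directed $k$-path by encoding vertex choices as paths in binary trees. To apply their result to pricing, one could subdivide arcs to remove short cycles, as Plaut et al. (2016b) do. This multiplies the path length by $K$, whereas we need to *add* $K$ to it. We therefore combine the binary tree encoding with a variant of the switch that Fortune et al. (1980) introduced for two disjoint paths.

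We reduce from Multicolored Clique. An instance consists of $k\ge2$ vertex classes and edge sets $E_{ij}$ for $i<j$. After adding isolated vertices, each class is a copy of $\{0,1\}^B$ with $B\ge1$. The question is whether there are $x_1,\dots,x_k$ with $(x_i,x_j)\in E_{ij}$ for all $i<j$. This problem is NP-hard, and it is W[1]-hard with parameter $k$ (Fellows et al. 2009).

### 4.1. Construction

**Definition 5.** A *port* is a pair $(u,\bar u)$ consisting of a *forward* node and a *backward* node. A *switch* from port $(u,\bar u)$ to port $(v,\bar v)$ has six new nodes $a_\beta,p_\beta,q_\beta$, for $\beta\in\{0,1\}$, and the arcs
$$u\to a_\beta\to p_\beta\to v,\qquad\bar v\to q_\beta\to a_{1-\beta}\to\bar u,\qquad p_\beta\to q_\beta.\tag{7}$$
The arc $p_\beta\to q_\beta$ is *rung* $\beta$. A *route* from $x$ to $y$ through a list of rungs consists of those rungs and new connecting arcs: from $x$ to the tail of the first rung, from the head of each rung to the tail of the next, and from the head of the last to $y$.

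Every rung will lie on exactly one route. The graph has three parts.

*Trees.* Create ports $I_1,\dots,I_{k+1}$. For each $i\le k$ we build a tree $\mathcal T_i$, and we omit $i$ from node names where it is clear. Each binary string $z$ with $|z|\le B$ has a port $(u_z,\bar u_z)$. This port is $I_i$ if $z$ is the empty string $\epsilon$, it is $I_{i+1}$ if $|z|=B$, and it is new otherwise. For each $z$ with $|z|<B$, add the following.

- Add $2(k-1)$ switches $S_i(z\beta,j)$, for $\beta\in\{0,1\}$ and $j\ne i$. Connect them in series, through new ports, from $(u_z,\bar u_z)$ to a new port $(v_z,\bar v_z)$.
- Add nodes $c_{z0}$ and $c_{z1}$. For each $\beta$, add the arcs $v_z\to c_{z\beta}\to\bar v_z$ and $\bar u_{z\beta}\to c_{z(1-\beta)}$.
- For each $\beta$, add a route from $c_{z\beta}$ to $u_{z\beta}$ through rung 0 of all the switches $S_i(z(1-\beta),j)$ with $j\ne i$.

*Lanes.* For each $j\ne i$ and each $z$ with $|z|\le B$, add a node $\ell_{ij}(z)$ to $\mathcal T_i$. For $|z|<B$, join $\ell_{ij}(z)$ and $\ell_{ij}(z\beta)$ by a route through rung 1 of $S_i(z\beta,j)$. This route leads toward the longer string if $i<j$, and toward the shorter string if $i>j$. For $i<j$ and $(x,y)\in E_{ij}$, add a *cross arc* $\ell_{ij}(x)\to\ell_{ji}(y)$. The nodes of the ports $I_1,\dots,I_{k+1}$ are not counted as belonging to any tree.

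*Checkpoints and corridor.* List the $\rho=\binom k2$ pairs $(i,j)$ with $i<j$ in nonincreasing order of $i$. Let $w_0$ be the forward node of $I_{k+1}$, and add new nodes $w_1,\dots,w_\rho$. We call $w_0,\dots,w_\rho$ *checkpoints*. If $(i,j)$ is the $g$th pair, add the arcs $w_{g-1}\to\ell_{ij}(\epsilon)$ and $\ell_{ji}(\epsilon)\to w_g$. Finally, add a path through $K$ new nodes, the *corridor*, from the backward node of $I_1$ to its forward node.

The only unspecified donor is the backward node $\sigma$ of $I_{k+1}$, which has no incoming arcs. Set $\delta_\sigma=2$. Set $\delta_v=0$ at $w_\rho$ and at the first corridor node, and $\delta_v=1$ at all other nodes. Reduced costs are given by (2).

### 4.2. Analysis

No cycle contains $\sigma$ or $w_\rho$. A positive cycle must therefore contain the whole corridor, so it is longer than $K$. A chain is positive exactly when it passes through the corridor and ends at $w_\rho$.

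Let $Q$ be a positive chain. Write $Q^-$ for its part before the corridor and $Q^+$ for its part after the corridor. A port is *active* if its forward node lies on $Q^+$ and its backward node lies on $Q^-$. A switch is *active* if its first port is active.

**Lemma 5.** *The second port of an active switch is active. Of the two routes through an active switch, at most one has an arc at that switch on $Q$. If all rungs of a route belong to active switches, then $Q$ contains all arcs of the route or none.*

*Proof.* Use the notation of (7). The only arcs leaving $u$ and the only arcs entering $\bar u$ are those of the switch. So the successor of $u$ on $Q$ is some $a_\beta\in Q^+$, and the predecessor of $\bar u$ must be $a_{1-\beta}\in Q^-$.

The out-neighbors of $a_\beta$ are $p_\beta$ and $\bar u$, so its successor is $p_\beta\in Q^+$. The in-neighbors of $a_{1-\beta}$ are $u$ and $q_\beta$, so its predecessor is $q_\beta\in Q^-$. Hence $Q$ does not use rung $\beta$. It follows that $p_\beta$ is followed by $v$ and that $q_\beta$ is preceded by $\bar v$. The second port is thus active. Moreover, $Q$ uses neither of the route arcs adjacent to rung $\beta$.

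Now consider the other rung. The arcs
$$a_{1-\beta}\to p_{1-\beta},\qquad p_{1-\beta}\to v,\qquad\bar v\to q_{1-\beta},\qquad q_{1-\beta}\to a_\beta$$
are not on $Q$. Indeed, the successors of $a_{1-\beta}$ and $\bar v$, and the predecessors of $v$ and $a_\beta$, have already been determined. Since $Q$ neither starts nor ends inside the switch, it contains rung $1-\beta$ and its two adjacent route arcs either all together or not at all. Consecutive rungs of a route share an adjacent arc, which gives the last statement. □

**Lemma 6.** *The constructed graph has at most $K+20k^22^B$ nodes and no positive cycle of length at most $K$. If the instance has a multicolored clique, there is a positive chain of length at most $K+20k^2B$. Otherwise there is no positive chain of any length.*

*Proof.* The statement about cycles was shown above. For each $i$ and each $z$ with $|z|<B$, the switches, their first ports, and the nodes $v_z,\bar v_z,c_{z0},c_{z1}$ number $16(k-1)+4\le16k$. There are at most $2k^22^B$ lane nodes. The checkpoints and $\sigma$ number at most $k^2$. This gives the bound on the size.

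*From a clique to a chain.* Let $x_1,\dots,x_k$ be a clique. Suppose that $z\beta$ is a prefix of $x_i$. For all $j\ne i$, select the first two paths of (7) with index 0 in $S_i(z\beta,j)$, and with index 1 in $S_i(z(1-\beta),j)$. This leaves rung 1 free in the former switches and rung 0 free in the latter. Also select $\bar u_{z\beta}\to c_{z(1-\beta)}\to\bar v_z$, the arc $v_z\to c_{z\beta}$, and the route from $c_{z\beta}$ to $u_{z\beta}$.

Together with the corridor, these selections form a simple path from $\sigma$ to $w_0$. Extend it through the pairs $(i,j)$ in their listed order. For each pair, follow the lane from $\ell_{ij}(\epsilon)$ to $\ell_{ij}(x_i)$, cross to $\ell_{ji}(x_j)$, and follow the lane to $\ell_{ji}(\epsilon)$ and the next checkpoint. These lanes use only free rungs, each once. The result is a positive chain of length at most
$$K+16k^2B+k(k-1)(B+1)+k^2\le K+20k^2B.$$

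*From a chain to a choice of vertices.* Let $Q$ be a positive chain. The port $I_1$ is active. Suppose that $(u_z,\bar u_z)$ is active in $\mathcal T_i$, with $|z|<B$. By Lemma 5, all switches in its series are active, and so is $(v_z,\bar v_z)$.

The successor of $v_z$ is some $c_{z\beta}$, so the predecessor of $\bar v_z$ is $c_{z(1-\beta)}$. The in-neighbors of this last node are $v_z$ and $\bar u_{z\beta}$, so $\bar u_{z\beta}\in Q^-$. The node $c_{z\beta}$ cannot be followed by $\bar v_z\in Q^-$. Hence $Q$ enters the route leaving $c_{z\beta}$, and by Lemma 5 it follows that route to $u_{z\beta}$. The port of $z\beta$ is therefore active. Lemma 5 also shows that $Q$ uses no lane route between $z$ and $z(1-\beta)$ in $\mathcal T_i$.

By induction we obtain strings $x_1,\dots,x_k\in\{0,1\}^B$, and we have traced $Q^+$ as far as $w_0$. After $w_0$, the chain cannot revisit the corridor or any of the ports $I_1,\dots,I_{k+1}$. At each proper prefix of $x_i$, the lane routes to or from the wrong child are unused. Those to or from the correct child are used entirely or not at all. For $i<j$, this has two consequences.

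(a) If $Q$ visits $\ell_{ij}(\epsilon)$, it continues along that lane to $\ell_{ij}(x_i)$ and then takes a cross arc of the pair $(i,j)$.

(b) If $Q$ visits $\ell_{ji}(\epsilon)$, it arrived along that lane from $\ell_{ji}(x_j)$, which it entered by a cross arc of the pair $(i,j)$.

*The chosen vertices form a clique.* Suppose that $Q$ visits $w_0,\dots,w_{g-1}$ in this order, where $g\le\rho$, and let $(i,j)$ be the $g$th pair. The next checkpoint on $Q$ is some $w_f$ with $f\ge g$. Let $(i',j')$ be the $f$th pair. The ordering of the pairs gives $i'\le i$.

Between $w_{g-1}$ and $w_f$, the chain can change trees only by cross arcs, and each cross arc increases the tree index. By (a), the first of these arcs goes from $\ell_{ij}(x_i)$ into $\mathcal T_j$. By (b), the last goes from $\mathcal T_{i'}$ to $\ell_{j'i'}(x_{j'})$. If these were different arcs, we would have $i'\ge j>i$, a contradiction. So they are the same arc, which means that $f=g$ and $(x_i,x_j)\in E_{ij}$. Induction on $g$ covers all pairs. □

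**Theorem 2.** *Let $K(n)$ and $\psi(n)$ be positive integer functions computable in time polynomial in $n$. Suppose that $2\le K(n)\le n/2$ for $n\ge4$, and that $\psi$ is nondecreasing and unbounded. Consider pricing on $n$-node graphs with cycle cap $K(n)$, one unspecified donor, and reduced costs (2) with arbitrary values $\delta_v\in\{0,1,2\}$.*

*(i) If the case $L=K(n)+\psi(n)\lceil\log n\rceil$ has a deterministic polynomial-time algorithm, then* FPT = W[1].

*(ii) If there is a deterministic algorithm for all $L$ with running time $2^{d/\psi(d)}n^{O(1)}$, then* FPT = W[1].

*(iii) For every fixed rational $\varepsilon>0$, the decision problem with $L=K(n)+\lceil n^\varepsilon\rceil$ is NP-complete.*

*Proof.* Given an instance of Multicolored Clique, let $n=40k^22^B$, which is polynomial in its size. Apply the construction with $K=K(n)$, and add isolated pairs until there are exactly $n$ nodes. By Lemma 6, for every $L\ge K+20k^2B$, a positive element of $C(K,L)$ exists exactly when the clique does.

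For (i), note that $\log n\ge B$. If $\psi(n)\ge20k^2$, the assumed algorithm decides the instance in polynomial time. Otherwise $n$ is bounded by a computable function of $k$, and we use exhaustive search. This is a fixed-parameter algorithm for Multicolored Clique.

For (ii), take $d=20k^2B$. If $\psi(d)\ge20k^2$, the assumed algorithm takes time at most $2^Bn^{O(1)}$, which is polynomial. Otherwise $B$ is bounded by a computable function of $k$, and exhaustive search again applies.

For (iii), choose instead a polynomially bounded $n\ge40k^22^B$ with $n^\varepsilon\ge20k^2B$. Membership in NP is immediate. □

## 5. Conclusions

The polynomial pricing method of Glorie et al. (2014) fails for general chain caps, but its guarantee can be recovered well beyond the range in which every loop is a feasible cycle. Once short positive cycles are excluded, only distant repetitions in a walk matter. Excluding these takes time exponential in $L-K$ alone. Exact pricing is polynomial for $L\le K+O(\log n)$, and Theorem 2 shows that this threshold is tight unless FPT = W[1]. The algorithm accepts arbitrary arc weights, so it applies to the hierarchical criteria and the arc-branching schemes for which the original method was designed.

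Our results are worst-case bounds, and we report no computational experiments. For a fixed small $K$, replacing $2^L$ by $2^{L-K}$ would save only a constant factor. The results matter most for barter markets in which both caps can be large. For $L>2K$ our exponent exceeds $L-K$, and for $L\ge3K$ it improves on Nederlof's only in the lower-order term. Whether time $2^{d+o(d)}n^{O(1)}$ is attainable for every ratio of the caps remains open.
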